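# Entanglement by Batch Statistics in General Incompressible-flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Incompressible-flow Network (GIN) of Sorrenson, Rother and Köthe is justified as a maximum likelihood method, but it is trained with latent means and variances computed from each minibatch. We determine what this procedure aims at when each class contributes $m$ samples. First, we prove a sharp inequality between entropy and the expected logarithm of the sample standard deviation. Its extremizer is unique up to location and scale and decays like $|x|^{-m}$. These inequalities connect the logarithmic Hardy–Littlewood–Sobolev inequality ($m=2$) to Shannon's maximum entropy theorem ($m=\infty$). Second, we show that the batch loss rules out exact disentanglement for every finite $m$, even with infinite data and a correctly specified model. Near its infimum, no generating variable can be decoded once any single estimated coordinate is removed. Finally, for large $m$ and data dimension $d$, with mostly noise coordinates, near-optimal flows incur a Kullback–Leibler error of at least $(3/4-o(1))\,d/m^2$. The constant is sharp.

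## 1 Introduction

Identifiability theorems for nonlinear ICA describe models that fit the data exactly. Khemakhem et al. (2020) showed that an observed class label can force such a model to recover the generating variables. Sorrenson et al. (2020) allowed the number of informative variables to be unknown. They proved that an exact conditionally Gaussian model separates these variables from noise, and implemented the idea with a volume-preserving flow, GIN.

In Appendix D.1, Sorrenson et al. explain that the mean and variance of each class are reset at every step to their values on the current minibatch. They expect learned parameters to perform comparably. However, a variance estimated from the points being scored changes the objective, and the change does not disappear as the dataset grows. We ask which latent distribution the new objective prefers, and whether it still leads to the generating variables.

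Our contributions are as follows:

- We characterize the preferred distribution at every batch size, through a new family of sharp entropy inequalities. Its tail exponent equals the number of samples per class.
- We prove that near-minimizers of the batch loss spread every generating variable over all estimated coordinates. Exact recovery fails even up to nonlinear transformations, and so does exact separation from noise.
- We find the sharp asymptotic cost in likelihood, which identifies $\sqrt d$ as the critical number of samples per class.

## 2 Related Work

Later identifiability results treat volume-preserving mixing (Yang et al., 2022) and unobserved labels (Kivva et al., 2022). They also assume an exact fit. Draxler et al. (2024) found the best approximation by a volume-preserving flow to a distribution that it cannot represent. That bias vanishes for a correctly specified model, whereas ours does not. Their argument sorts regions by density, and Appendix C uses a related exchange of regions.

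Batch statistics also enter flows through batch normalization (Dinh et al., 2017; Papamakarios et al., 2017). Lian & Liu (2018) showed that batch normalization optimizes an objective that depends on the batch size. Song et al. (2019) used the difference between training-mode and evaluation-mode likelihoods to detect outliers. Ghose et al. (2020) combined batch normalization with entropy maximization to obtain Gaussian latents, arguing from constraints on the first two moments. To our knowledge, the optimal distribution at finite batch size has not been determined before.

For $m=2$ our inequality is the logarithmic Hardy–Littlewood–Sobolev inequality on the line (Carlen & Loss, 1992; Beckner, 1993). Calvez & Carrillo (2012) proved it using monotone transport and a fixed-point identity for the Cauchy density. Our uniqueness proof follows their strategy. For $m>2$ the extremizer must first be constructed, and the identity involves the zero-bias transform of Goldstein & Reinert (1997), applied to the empirical distribution. The multilinear inequalities of Beckner (1995) concern a different kernel, a product of powers of pairwise distances.

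## 3 Theory

### 3.1 Existing Theory and the Batch Loss

Let $u$ be uniform on $M$ classes. Given $u$, let $z\in\mathbb R^d$ be Gaussian with positive diagonal covariance. The first $n$ coordinates are informative, and the law of the others does not depend on $u$. We observe $u$ and $x=f(z)$, where $f$ is a volume-preserving homeomorphism of $\mathbb R^d$.

An encoder is a volume-preserving homeomorphism $g$ with $\mathbb E\log(1+|g(x)|)<\infty$. We write $\mathcal G$ for the set of encoders, $w=g(x)$, and $g^*=f^{-1}$. All proofs apply equally if $f$ and the encoders are required to be $C^1$ diffeomorphisms.

Equip $g$ with the best-fitting diagonal Gaussian in each class. Let $\mathcal R(g)$ be the KL divergence from the data to this model, averaged over classes. Maximum likelihood minimizes $\mathcal R$, and $\mathcal R(g^*)=0$. Sorrenson et al. show that, given $2n+1$ sufficiently varied classes, every exact fit has each informative variable as a coordinate, up to scale and shift.

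Now draw $m\ge2$ independent samples from each class, and insert their means and variances into the Gaussian negative log-likelihood. The quadratic term becomes constant. Up to an additive constant, the expected loss per sample is

$$\mathcal L_m(g)=\frac1M\sum_{u}\sum_{i=1}^dS_m(p_{u,i}),\qquad S_m(p)=\mathbb E\log s(X_1,\dots,X_m).\tag{1}$$

Here $p_{u,i}$ is the density of $w_i$ given $u$, the $X_j$ are independent with density $p$, and $s^2=\frac1{m-1}\sum_j(X_j-\bar X)^2$. The batch statistics minimize the loss on their batch, so the gradient is the same whether or not one differentiates through them.

### 3.2 The Latent Distribution Selected by a Finite Batch

Let $h$ denote differential entropy and put $F_m=S_m-h$. This functional is affine invariant. We prove in Appendix A that it has a minimizer $\rho_m$, unique up to location and scale. In other words,

$$h(p)\le\mathbb E\log s(X_1,\dots,X_m)-F_m(\rho_m),\tag{2}$$

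with equality only for affine images of $\rho_m$. The density $\rho_m$ is asymptotic to a multiple of $|x|^{-m}$.

Let $\gamma$ be the standard normal density, and define

$$\Delta_m(p)=F_m(p)-F_m(\rho_m)\ge0,\qquad\delta_m=\Delta_m(\gamma)>0.$$

Appendix B shows that $\delta_m\sim3/(4m^2)$ and that the excess kurtosis of $\rho_m$ is asymptotic to $6/m$.

Let $I_u=\sum_ih(p_{u,i})-h(w|u)\ge0$ be the total correlation in class $u$. Volume preservation gives $h(w|u)=h(z|u)$, and hence

$$\mathcal L_m(g)-\mathcal L_m(g^*)=-d\,\delta_m+\frac1M\sum_u\Big[I_u+\sum_i\Delta_m(p_{u,i})\Big].\tag{3}$$

The batch loss therefore rewards independent coordinates of shape $\rho_m$. For a flow that is not volume-preserving, the Jacobian term cancels the change in joint entropy and the same decomposition holds.

### 3.3 Consequences for Incompressible Flows

Fix $m\ge2$ and $d\ge2$, and let $w_{-i}$ denote $w$ with coordinate $i$ removed. We show in Appendix C that there is an $\eta>0$ such that every encoder within $\eta$ of $\inf\mathcal L_m$ satisfies

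$$\mathbb E\min\{1,|z_j-\psi(w_{-i},u)|\}\ge\eta$$

for all $i,j$ and all measurable $\psi$. In particular, no estimated coordinate can be discarded as noise without an error in every informative variable.

Appendix D treats $d\to\infty$ with $n=o(d)$. There the lower bound $-d\delta_m$ in (3) is asymptotically attained, despite the volume constraint. For fixed $m$, almost all coordinates of a near-optimal encoder approach the shape $\rho_m$. For $m\to\infty$, the batch loss falls below that of the true unmixing by $(3/4+o(1))\,d/m^2$, while the true negative log-likelihood rises by at least as much, to leading order.

Thus, if $m=O(\sqrt d)$, near-optimal encoders cannot have $\mathcal R\to0$. If $m/\sqrt d\to\infty$, some do.

## 4 Implications for Training

### 4.1 EMNIST

The EMNIST experiment of Sorrenson et al. has $d=784$, ten classes and batches of 240. On average $m=24$, close to $\sqrt d=28$, and $3d/(4m^2)$ is about one nat per image. This figure evaluates an asymptotic formula. We have not measured it on a trained network.

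### 4.2 Note on the Idealization

Like the identifiability theory, our results assume unlimited data and capacity. We also fix the number of samples per class, which is random in an unstratified batch. The constant $\eta$ comes from an argument about tails and may be very small. The results are therefore compatible with good approximate disentanglement in practice.

### 4.3 Potential Improvements

Learning the means and variances as free parameters restores the likelihood, and with it the existing theory. Bessel's correction only adds a constant to the loss. Using the sample range or mean absolute deviation in (1) does not restore the Gaussian extremizer either (Appendix A.3).

## 5 Conclusion and Outlook

Estimating latent variances on the minibatch replaces the Gaussian target with a heavy-tailed one. For incompressible flows, this prevents exact disentanglement at every finite batch size and has a likelihood cost of order $d/m^2$.

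We do not know a closed form for $\rho_m$ when $m\ge3$, nor the true size of the decoding error. Networks with batch normalization in their interior layers also remain to be analysed.

# Supplementary Material

## A Proof of the Entropy Inequality

Put $\langle x\rangle=\sqrt{1+x^2}$ and $\Lambda(p)=\int p\log\langle x\rangle$. Let $\mathcal P$ be the set of probability densities on $\mathbb R$ with $\Lambda(p)<\infty$ and $h(p)>-\infty$. Every $p_{u,i}$ belongs to $\mathcal P$, by the definition of $\mathcal G$ and subadditivity of entropy. The letters $C,c$ denote positive constants that may change from line to line.

**Theorem 1.** *For every $m\ge2$, the functional $F_m$ has a minimizer $\rho_m$ in $\mathcal P$, unique up to location and scale. It is positive, continuous and symmetric, and it is Cauchy for $m=2$. As $|x|\to\infty$, the function $|x|^m\rho_m(x)$ has a finite positive limit. Moreover, $\Delta_m(p)\le\mathrm{KL}(p\|\rho_m)$ for all $p\in\mathcal P$.*

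### A.1 Basic Estimates

Let $p_C=1/(\pi\langle x\rangle^2)$ be the Cauchy density, and set

$$H(p)=\mathrm{KL}(p\|p_C)=-h(p)+2\Lambda(p)+\log\pi,\qquad\chi(x,y)=\frac{|x-y|}{\langle x\rangle\langle y\rangle}.$$

Under $x=\tan\theta$, the Cauchy law becomes uniform and $\chi$ becomes $|\sin(\theta-\theta')|$. So $\chi\le1$ is a metric on the circle $\mathbb R\cup\{\infty\}$.

The statistic $s^2$ is the average of $(x_j-x_l)^2/2$ over pairs. By concavity of the logarithm, $F_m$ is therefore nondecreasing in $m$, and

$$\Gamma:=\log s-\operatorname*{avg}_{j<l}\log\big(|x_j-x_l|/\sqrt2\big)\ge0.$$

In this notation,

$$F_m(p)=H(p)+\mathbb E\log\chi(X_1,X_2)+\mathbb E\,\Gamma(X)-\log(\pi\sqrt2).\tag{4}$$

From $(x_1-x_2)^2/(2m)\le s^2\le\sum_jx_j^2$ we also get

$$\log\chi(x_1,x_2)+\log\langle x_1\rangle+\log\langle x_2\rangle-\log\sqrt{2m}\le\log s\le\sum_j\log\langle x_j\rangle.\tag{5}$$

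Young's inequality gives $rt\le\Psi(r)+e^t$, where $\Psi(r)=r\log r-r+1\ge0$. Apply it with $r=p(x)/p_C(x)$ and $t=-\frac34\log\chi(x,y)$, and integrate against $p_C(x)$. Since $\int\Psi(r)p_C=H(p)$, we obtain

$$\sup_y\mathbb E[-\log\chi(X_1,y)]\le\tfrac43H(p)+C.\tag{6}$$

Integrating instead against $p_C(x)p(y)$ over $\{\chi<\epsilon\}$ gives

$$\mathbb E[-\log\chi(X_1,X_2);\,\chi<\epsilon]\le\tfrac43\,\omega_p(\epsilon)H(p)+C\epsilon^{1/4},\tag{7}$$

where $\omega_p(\epsilon)=\sup_x\mathbb P(\chi(x,X_1)<\epsilon)$. By (5) and (6), $\log s$ is integrable under every product of densities from $\mathcal P$.

Let $Y=(Y_1,\dots,Y_{m-1})$ be an independent sample from $p$. The first variation of $S_m$ is

$$V_p(x)=m\,\mathbb E\log s(x,Y).$$

Again by (5) and (6),

$$\big|V_p(x)-m\log\langle x\rangle-m\Lambda(p)\big|\le C_m\big(1+H(p)+(m-2)\Lambda(p)\big).\tag{8}$$

Call $p$ *normalized* if each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$ has mass $1/3$. Every density can be normalized by an increasing affine map.

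**Lemma 1.** *For normalized $p\in\mathcal P$, we have $H(p)\le9F_2(p)+C$ and $\Lambda(p)\le27F_3(p)+C$, with $C$ absolute.*

**Proof:** A $\chi$-ball of radius $1/3$ is an arc containing at most one of $-1,1,\infty$. It meets at most two of the three intervals, so $\omega_p(1/3)\le2/3$. For $m=2$ we have $\Gamma=0$, and (4) and (7) give $F_2\ge H/9-C$.

For $m=3$ and $|x_2|,|x_3|\le1$, we have $\Gamma\ge\frac13\log\langle x_1\rangle-C$. Indeed, for $|x_1|\ge2$ the statistic $s$ is comparable to $|x_1|$, while one of the three distances is at most 2. For $|x_1|\le2$, use $\Gamma\ge0$. Thus $F_3-F_2=\mathbb E\Gamma\ge\Lambda/27-C$, and we already know $F_2\ge-C$. ∎

**Lemma 2.** *For $p,q\in\mathcal P$, we have $S_m(q)\le S_m(p)+\int V_p\,(q-p)$.*

**Proof:** It suffices to show that the polynomial $t\mapsto S_m(p+t(q-p))$ is concave on $[0,1]$. Its second derivative is $m(m-1)$ times an average over $x_3,\dots,x_m$ of

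$$\iint\log s(x,y,x_3,\dots,x_m)\,(q-p)(x)\,(q-p)(y)\,dx\,dy.$$

With $x_3,\dots,x_m$ fixed, $s^2=a(x)+a(y)+(x-y)^2/(m(m-1))$ for some function $a\ge0$. Hence $e^{-rs^2}$ is a positive semidefinite kernel in $(x,y)$ for every $r>0$. Now use $\log s^2=\int_0^\infty(e^{-r}-e^{-rs^2})\,dr/r$ and $\int(q-p)=0$. Fubini's theorem applies because the absolute value of the integrand integrates in $r$ to $|\log s^2|$. ∎

### A.2 Proof of Theorem 1

*Existence for $m\ge3$.* Take a normalized minimizing sequence $p_k$. By Lemma 1, $H(p_k)$ and $\Lambda(p_k)$ are bounded. The functions $p_k/p_C$ are then uniformly integrable under $p_C$, so a subsequence of $p_k$ converges weakly in $L^1$ to a density $\rho$. Both $H$ and $\Lambda$ are lower semicontinuous, so $\rho\in\mathcal P$.

Uniform integrability gives $\sup_k\omega_{p_k}(\epsilon)\to0$ as $\epsilon\to0$. By (7), the term $\mathbb E\log\chi$ converges. The term $\mathbb E\Gamma$ is lower semicontinuous because $\Gamma$ is nonnegative and almost everywhere continuous. By (4), $\rho$ is a minimizer.

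*Form and tails.* If $\{\rho=0\}$ had positive measure, we could mix in a uniform density on a bounded part of it, with weight $t$. This changes $F_m$ by $t\log t+O(t)$, which is negative for small $t$. So $\rho>0$ almost everywhere. The variations $(1+t\phi)\rho$, with $\phi$ bounded and $\int\phi\rho=0$, now give

$$\rho\propto e^{-V_\rho}.\tag{9}$$

We use this version of the density. By (8), $\rho\le Cp_C$. By (5), the variable $\log s(x,Y)-\log\langle x\rangle$ is then bounded in $L^2$, uniformly in $x$. It is almost surely continuous at each $x$, and tends to $-\frac12\log m$ as $|x|\to\infty$. This proves continuity and the tail statement.

*A fixed-point identity.* For a sample $\mathbf x$ with distinct entries, define

$$\kappa_{\mathbf x}(t)=\frac1{(m-1)s^2(\mathbf x)}\sum_j(x_j-\bar x)\,\mathbf 1\{x_j>t\}.$$

This function is positive on $(\min\mathbf x,\max\mathbf x)$ and vanishes outside the closure of that interval. It is nondecreasing up to $\bar x$ and nonincreasing afterwards. If $v$ is locally of bounded variation and continuous at the $x_j$, the sample covariance satisfies

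$$\frac{\operatorname{cov}(v(\mathbf x),\mathbf x)}{s^2(\mathbf x)}=\int\kappa_{\mathbf x}\,dv.\tag{10}$$

Taking $v(t)=t$ shows that $\kappa_{\mathbf x}$ is a probability density. Up to centring, it is the zero-bias transform of the sample.

Push $\rho$ forward by $\mathrm{id}+tv$, where $v'$ is continuous with compact support. For small $t$, the functional changes by

$$\mathbb E\log\frac{s(X+tv(X))}{s(X)}-\mathbb E\log(1+tv'(X_1)).$$

Since $s(v(X))\le\|v'\|_\infty s(X)$, we may differentiate under the expectation at $t=0$. By (10), $\int v'\,\mathbb E\kappa_X=\int v'\rho$, and so

$$\mathbb E\,\kappa_X=\rho\quad\text{a.e.}\tag{11}$$

For $m=2$, take $\rho=p_C$. Then $\kappa_{\mathbf x}$ is uniform between $x_1$ and $x_2$. Identity (11) holds because convex combinations of independent standard Cauchy variables are standard Cauchy.

*Minimality and uniqueness.* Let $p\in\mathcal P$, and let $T$ be the increasing map that pushes $\rho$ to $p$. Its almost-everywhere derivative satisfies $\rho=(p\circ T)\,T'$ (McCann, 1997). Thus $h(p)-h(\rho)=\int\rho\log T'$, and the integral converges absolutely.

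Put $Z_{\mathbf x}=\int\kappa_{\mathbf x}\,dT$, and let $\nu_{\mathbf x}$ be the probability measure $\kappa_{\mathbf x}\,dT/Z_{\mathbf x}$. For a sample $X$ from $\rho$, Cauchy–Schwarz and (10) give $s(T(X))\ge Z_Xs(X)$ almost surely. Using (11),

$$F_m(p)-F_m(\rho)\ge\mathbb E\Big[\log Z_X-\int\kappa_X\log T'\Big]=\mathbb E\,\mathrm{KL}(\kappa_X\|\nu_X)\ge0.\tag{12}$$

This proves minimality for $m=2$, and hence (9) in that case too. If $F_m(p)=F_m(\rho)$, then almost surely $dT$ is a multiple of Lebesgue measure on $(\min X,\max X)$. Since $\rho>0$, the map $T$ is affine. Symmetry follows by applying uniqueness to the reflection of $\rho$.

Finally, Lemma 2 and (9) give $S_m(p)\le S_m(\rho)-\int(p-\rho)\log\rho$. This rearranges to $\Delta_m(p)\le\mathrm{KL}(p\|\rho)$. ∎

### A.3 Remark Regarding Other Scale Statistics

Suppose that $s$ is replaced by a symmetric statistic $\tilde s$ with $cs\le\tilde s\le Cs$. The first variation at $\gamma$ is still $m\log\langle x\rangle+O(1)$. So $\gamma$ cannot satisfy the analogue of (9), and it does not minimize $\mathbb E\log\tilde s-h$.

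## B Large Batches

From now on $\rho_m$ is centred at zero. It has unit variance for $m\ge4$ and is normalized for $m=2,3$. Norms and inner products of functions are taken in $L^2(\gamma)$. Put $\phi_0=(x^4-6x^2+3)/4$, so that $\|\phi_0\|^2=3/2$.

**Theorem 2.** *As $m\to\infty$, every moment of $\rho_m$ is eventually bounded, and uniformly in $x$,*

$$\log\frac{\rho_m(x)}{\gamma(x)}=\frac{\phi_0(x)}m+O\Big(\frac{\langle x\rangle^6}{m^2}\Big).\tag{13}$$

*Moreover, $\int x^4\rho_m-3\sim6/m$ and $\delta_m\sim\mathrm{KL}(\rho_m\|\gamma)\sim3/(4m^2)$.*

**Proof:** Constants here do not depend on $m$. Let $p$ be the normalized version of either $\rho_m$ or $\gamma$. Jensen's inequality gives $S_m(\gamma)\le0$, so $F_2(p)\le F_3(p)\le F_m(p)\le0$. By Lemma 1, $H(p)$, $\Lambda(p)$ and $S_m(p)$ are bounded above.

*Moments.* Let $\bar Y$ be the mean of $Y$, and put $\tau^2=\frac1{m-1}\sum_j(Y_j-\bar Y)^2$ and $\zeta=\bar Y+\mathrm i\sqrt m\,\tau$. Then

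$$m\,s^2(x,Y)=(x-\bar Y)^2+m\tau^2=|x-\zeta|^2.$$

Since $\Gamma\ge0$, estimate (6) bounds the expected negative part of $\log s(X)$. The expected positive part is therefore bounded too. As $\tau\le s$, we get $\mathbb P(\tau\le C)\ge3/4$.

Let $E$ be the event that at least a quarter of the $Y_j$ exceed $1$ and at least a quarter lie below $-1$. On $E$ we have $\tau^2\ge(1+|\bar Y|)^2/4$. Hoeffding's inequality gives $\mathbb P(E^c\mid Y_j)\le Ce^{-cm}$ for each $j$. Each term in the bounds (5) on $\log s(x,Y)$ involves at most one $Y_j$. Together with (6), this yields

$$V_p(x)=\text{const}+m\,\mathbb E[\log|x-\zeta|;E]+O\big(e^{-cm}(1+\log\langle x\rangle)\big).\tag{14}$$

By the symmetry $Y\mapsto-Y$, the main term of $V_p(x)-V_p(0)$ is $\frac m2\mathbb E[\log|1-x^2/\zeta^2|;E]$. On $E$, for large $m$,

$$|\zeta|^2\ge\frac m4,\qquad\operatorname{Re}(-\zeta^{-2})=\frac{m\tau^2-\bar Y^2}{(m\tau^2+\bar Y^2)^2}\ge\frac1{2m\tau^2}.$$

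The main term thus lies between $\frac m4\log(1+cx^2/m)$ and $2x^2$. When $p$ is the minimizer, (9) and the upper bound give $p(0)\le C$. The lower bound then gives

$$p(x)\le C\langle x\rangle(1+cx^2/m)^{-m/4}.$$

The right side decreases in $m$, so each moment is eventually bounded.

*Expansion.* Rescale $p$ to unit variance. The scale factor is bounded above and below, so $\tau\ge c$ on $E$. Up to a constant, the main term of (14) is

$$\frac m2\,\mathbb E\Big[\log\Big(1+\frac{(x-\bar Y)^2}{m\tau^2}\Big);E\Big].$$

Use $\log(1+t)=t-t^2/2+O(t^3)$ for $t\ge0$. Odd powers of $x$ vanish by symmetry. Both $\mathbb E(\tau^2-1)$ and $\mathbb E(\tau^2-1)^2$ are $O(1/m)$, so $\mathbb E[\tau^{-2};E]$ and $\mathbb E[\tau^{-4};E]$ are $1+O(1/m)$. For $p=\rho_m$ and for $p=\gamma$, we obtain

$$V_p(x)=\text{const}+a_px^2-\frac{x^4}{4m}+O\Big(\frac{\langle x\rangle^6}{m^2}\Big),\qquad a_p=\tfrac12+O(1/m).\tag{15}$$

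By (9), there are constants $\alpha$ and $\beta=O(1/m)$ with

$$\log(\rho_m/\gamma)=\alpha+\beta(x^2-1)+\phi_0/m+O(\langle x\rangle^6/m^2).$$

On $|x|\le m^{1/8}$ this gives $\rho_m=e^\alpha\gamma\,[1+\beta(x^2-1)+\phi_0/m+O(\langle x\rangle^8/m^2)]$. Outside this interval, any fixed polynomial has integral $O(m^{-2})$ against either density. Integrating against $1$ and $x^2-1$, both orthogonal to $\phi_0$, gives $\alpha,\beta=O(m^{-2})$. This proves (13).

*A comparison formula.* Suppose that densities $p_m,q_m$ have eventually bounded moments of every order. Suppose also that they satisfy (13) with fixed continuous functions $\phi,\tilde\phi=O(\langle x\rangle^6)$ in place of $\phi_0$. Then

$$m^2\,\mathrm{KL}(p_m\|q_m)\to\tfrac12\|\phi-\tilde\phi\|^2,\qquad\int\langle x\rangle^6\big|m(p_m-q_m)-(\phi-\tilde\phi)\gamma\big|\to0.\tag{16}$$

To see this, put $\lambda=\log(p_m/q_m)$ and write the divergence as $\int p_m(e^{-\lambda}-1+\lambda)$. Both rescaled integrands converge locally uniformly. The moment bounds control their tails, because

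$$p_m(e^{-\lambda}-1+\lambda)\le\tfrac12\lambda^2(p_m+q_m),\qquad|p_m-q_m|\le|\lambda|(p_m+q_m).$$

*Constants.* Applying (16) to $\rho_m$ and $\gamma$ gives the stated kurtosis and divergence. By Lemma 2,

$$\int V_\gamma\,(\gamma-\rho_m)\le S_m(\gamma)-S_m(\rho_m)\le\int V_{\rho_m}(\gamma-\rho_m).$$

The two densities have equal variance, so by (15) and (16) both bounds are $(3/2+o(1))/m^2$. Subtracting $h(\gamma)-h(\rho_m)=\mathrm{KL}(\rho_m\|\gamma)$ gives $\delta_m\sim3/(4m^2)$. ∎

## C Entanglement at Every Batch Size

**Theorem 3.** *Fix $m\ge2$ and a generating model from Section 3.1 with $d\ge2$. There is an $\eta>0$ such that every $g\in\mathcal G$ with $\mathcal L_m(g)\le\inf_{\mathcal G}\mathcal L_m+\eta$ satisfies*

$$\mathbb E\min\{1,|z_j-\psi(w_{-i},u)|\}\ge\eta$$

*for all indices $i,j$ and all measurable functions $\psi$.*

We use a theorem of Brenier & Gangbo (2003). For $d\ge2$, every measure-preserving map of a cube is an $L^1$ limit of volume-preserving diffeomorphisms that equal the identity near the boundary.

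**Proof:** Suppose that the claim fails. After passing to a subsequence and relabelling, there are a minimizing sequence $g_k$ and measurable functions $\psi_k$ such that

$$z_j-\psi_k(w_2,\dots,w_d)\to0\quad\text{in probability given }u=1.\tag{17}$$

We will lower $\mathcal L_m(g_k)$ by an amount independent of $k$. The constants $C,c$ below do not depend on $k$.

*Uniform bounds.* Apply an affine map to each coordinate so that every $p_{1,i}$ is normalized. The map $z\mapsto w$ now multiplies volume by a constant $J$. Any volume-preserving modification in these coordinates conjugates back to one in the original coordinates, with the same change in loss.

By (3), all $I_u$ and $F_m(p_{u,i})$ are bounded. By Lemma 1, $H(p_{1,i})\le C$, so the laws $p_{1,i}$ are tight and give uniformly small mass to short intervals. The class distributions of $z$ are fixed and mutually absolutely continuous, so both properties extend to every $p_{u,i}$. Their normalizing maps therefore lie in a compact set of invertible affine maps. Lemma 1 now bounds $H(p_{u,i})$, and also $\Lambda(p_{u,i})$ if $m\ge3$.

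Put $U_u(w)=\sum_iV_{p_{u,i}}(w_i)$ and $\Pi(w)=\prod_i\langle w_i\rangle$. By (8), there are numbers $c_{u,k}$ such that

$$|U_u(w)-m\log\Pi(w)-c_{u,k}|\le C.\tag{18}$$

The density $q_u(w)$ of $w$ given $u$ is $J^{-1}$ times the Gaussian density at the corresponding $z$. Tightness forces $J\le C$. Since $h\ge-H$, we also have

$$\log J=\sum_ih(p_{1,i})-I_1-h(z|u=1)\ge-C.$$

*A region with low cost and low density.* Choose $L$ such that, for large $k$, the event $\{\|w\|_\infty\le L,\ |\psi_k|\le L\}$ has probability at least $1/2$ in class 1. Since $q_1\le C$, the set

$$E_k=\{w'\in[-L,L]^{d-1}:|\psi_k(w')|\le L\}$$

has $(d-1)$-dimensional volume at least $c$. For $R\ge1$, the tube $[0,R]\times E_k$ has volume at least $cR$, and $\Pi\le CR$ on it.

Fix exponents $1/d<\beta<\alpha<1/(d-1)$, and consider the points of the tube with $|z|\le R^\alpha$.

- Those with $|z_j|\le L+1$ have volume at most $CR^{\alpha(d-1)}=o(R)$.
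- Those with $|z_j|>L+1$ have probability tending to zero, by (17). For fixed $R$ the density $q_1$ is bounded below on them, so their volume tends to zero as $k\to\infty$.

Hence, for large $R$ and then large $k$, the tube contains a Borel set $A$ of volume 1 on which $|z|>R^\alpha$.

*A region with high cost and higher density.* By (18), we can choose $C_1$ such that

$$U_u(b)\ge U_u(a)+1\quad\text{for all }u,\text{ whenever }a\in A\text{ and }\Pi(b)>C_1R.$$

For each $\epsilon>0$ the function $\Pi^{-1-\epsilon}$ is integrable, so $\{\Pi\le C_1R\}$ has volume $O(R^{1+\epsilon})$. The image of the ball $|z|\le R^\beta$ has volume at least $cR^{\beta d}$, and $\beta d>1$. For large $R$, this image therefore contains a bounded Borel set $B$ of volume 1 on which $\Pi>C_1R$.

On $A$ we have $q_u\le Ce^{-cR^{2\alpha}}$, and on $B$ we have $q_u\ge ce^{-CR^{2\beta}}$. Fix $R$ sufficiently large. Then there is a $\theta>0$, independent of $k$, such that $q_u(b)-q_u(a)\ge\theta$ for all $a\in A$, $b\in B$ and $u$.

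*Exchange.* Let $\iota$ be a measure-preserving involution that exchanges $A$ and $B$, up to null sets, and fixes all other points. For each $u$,

$$\int(U_u\circ\iota-U_u)\,q_u=-\int_A(U_u\circ\iota-U_u)(q_u\circ\iota-q_u)\le-\theta.$$

Approximate $\iota$ on a cube containing $A\cup B$ by diffeomorphisms $\iota_l$ from the Brenier–Gangbo theorem, extended by the identity. Then $U_u\circ\iota_l\to U_u\circ\iota$ in $L^1$ of the cube. This is clear for continuous functions, and extends to $U_u$ because all the maps preserve measure.

For large $l$ we thus have $\int(U_u\circ\iota_l-U_u)q_u\le-\theta/2$ in every class. By Lemma 2, composing with $\iota_l$ lowers the loss by at least $\theta/2$. The modified encoder belongs to $\mathcal G$, which contradicts the choice of a minimizing sequence. ∎

## D High Dimension

Consider any sequence of generating models with $d\to\infty$ and $n=o(d)$. Let $m=m(d)\ge2$ be constant or tend to infinity. Call encoders $g_d$ *near-optimal* if $\mathcal L_m(g_d)\le\inf_{\mathcal G}\mathcal L_m+o(d/m^2)$.

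Let $D(p)$ be the infimum of $\mathrm{KL}(p\|q)$ over Gaussian densities $q$. If $\sigma(p)$ is the standard deviation, then $D(p)=\log\sigma(p)+h(\gamma)-h(p)\in[0,\infty]$, and

$$\mathcal R(g)=\frac1M\sum_{u,i}\log\frac{\sigma(p_{u,i})}{\sigma(z_i|u)}=\frac1M\sum_u\Big[I_u+\sum_iD(p_{u,i})\Big].\tag{19}$$

**Theorem 4.** *In this setting:*

1. *$\inf_{\mathcal G}\mathcal L_m=\mathcal L_m(g^*)-(1+o(1))\,d\,\delta_m$.*
2. *Let $m$ be constant and $g_d$ near-optimal. For all but a vanishing fraction of pairs $(u,i)$, an affine image of $p_{u,i}$ is within $o(1)$ of $\rho_m$ in Kolmogorov distance. Moreover, $\liminf\mathcal R(g_d)/d\ge D(\rho_m)>0$.*
3. *If $m\to\infty$, every near-optimal sequence satisfies $\liminf m^2\mathcal R(g_d)/d\ge3/4$. For some near-optimal sequence the limit is $3/4$.*

### D.1 Stability of the Extremizer

**Lemma 3.** *For each $R>0$ there is a constant $C_R$, independent of $m$, with the following property. If the increasing map $T$ pushes $\rho_m$ to $p\in\mathcal P$, then there are $a>0$ and $b$ such that*

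$$\sup_{|x|\le R}|aT(x)+b-x|\le C_R\sqrt{\Delta_m(p)}.$$

**Proof:** There is a $c>0$, independent of $m$, such that $\kappa_X\ge c$ on $[-R,R]$ with probability at least $c$. By unimodality of $\kappa_X$, it suffices to check this at $\pm R$. For each fixed $m$ it follows from $\rho_m>0$. As $m\to\infty$, Theorem 2 and Chebyshev's inequality give $\kappa_X(t)\to\int_t^\infty x\gamma(x)\,dx=\gamma(t)$ in probability.

By (12), some sample $\mathbf x$ in this event has $\mathrm{KL}(\kappa_{\mathbf x}\|\nu_{\mathbf x})\le\Delta_m(p)/c$. Pinsker's inequality bounds the total variation of $dt-dT/Z_{\mathbf x}$ on $[-R,R]$ by $c^{-1}\sqrt{2\Delta_m(p)/c}$. Take $a=1/Z_{\mathbf x}$ and $b=-aT(0)$. ∎

**Lemma 4.**

*(a) If $m$ is fixed and $\Delta_m(p_k)\to0$, then affine images of $p_k$ converge weakly to $\rho_m$, and $\liminf D(p_k)\ge D(\rho_m)$.*

*(b) If $m\to\infty$ and $m^2\Delta_m(p_m)\to0$, then $\liminf m^2D(p_m)\ge3/4$.*

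**Proof:** (a) Weak convergence follows from Lemma 3, with $R$ growing slowly. Replace $p_k$ by these affine images. Gaussians $q_k$ with bounded $\mathrm{KL}(p_k\|q_k)$ must give mass bounded below to both $[-2,-1]$ and $[1,2]$. Their means and log-variances are therefore bounded. Joint weak lower semicontinuity of KL proves the claim.

(b) We may pass to a subsequence on which $D(p_m)=O(m^{-2})$. Take $\phi\in C_c^1$ orthogonal to $1,x,x^2$, and choose $R\ge2$ with $\operatorname{supp}\phi\subset(1-R,R-1)$. Replace $p_m$ by the affine image given by Lemma 3. By that lemma, monotonicity of $T$, and (16),

$$\int\phi\,p_m=\int\phi\,\rho_m+o(1/m)=\frac{(\phi,\phi_0)+o(1)}m.$$

For the same reasons, the distribution functions of $p_m$ and $\gamma$ differ by $O(1/m)$ at $0$ and at $1$.

Let $q_m$ be the Gaussian that attains $D(p_m)$. By Pinsker's inequality, its distribution function is also within $O(1/m)$ of that of $\gamma$ at these two points. So its mean and variance are within $O(1/m)$ of $0$ and $1$. Orthogonality then gives $\int\phi\,q_m=O(m^{-2})$. The variational formula for KL yields

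$$D(p_m)\ge\frac1m\int\phi\,p_m-\log\int e^{\phi/m}q_m=\frac{(\phi,\phi_0)-\frac12\|\phi\|^2+o(1)}{m^2}.$$

The admissible $\phi$ are dense in the orthogonal complement of $1,x,x^2$. Letting $\phi\to\phi_0$ gives the constant $\frac12\|\phi_0\|^2=3/4$. ∎

### D.2 Proof of Theorem 4

Identity (3) gives the lower bound in part 1. For the upper bound we construct an encoder. Let $N$ be standard normal, and fix $\epsilon>0$.

*A map of one coordinate.* We find an increasing $C^1$ bijection $T$ of $\mathbb R$ such that the density $p$ of $T(N)$ satisfies

$$|\log T'|\le K/m,\qquad\Delta_m(p)\le\epsilon/m^2,$$

where $K$ does not depend on $d$. When $m\to\infty$, we also arrange $D(p)\le(3/4+\epsilon)/m^2$.

For constant $m$, let $T_0$ be the increasing map from $\gamma$ to $\rho_m$. Define $T$ by setting $T(0)=0$ and clipping $\log T_0'$ to $[-K/m,K/m]$. Then $|T(x)|\le|T_0(x)|+|x|$, and

$$\mathrm{KL}(p\|\rho_m)=-h(\gamma)-\mathbb E\log T'(N)-\mathbb E\log\rho_m(T(N)).$$

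This tends to zero as $K\to\infty$, by (8), (9) and dominated convergence. Theorem 1 then bounds $\Delta_m(p)$.

For $m\to\infty$, take $p=(1+\phi/m)\gamma$, where $\phi\in C_c^1$ has $\int\phi\gamma=0$ and is close to $\phi_0$ in $L^2(\gamma)$. The increasing map $T$ from $\gamma$ to $p$ is the identity outside a fixed interval, and is within $O(1/m)$ of the identity on it. Hence $\log T'=\log\gamma-\log(p\circ T)=O(1/m)$. For large $m$, the bounds on $\Delta_m(p)$ and $D(p)$ follow from Theorem 1 and (16).

In both cases, multiply $T$ by a constant so that $\mathbb E\log T'(N)=0$. This at most doubles $K$, and makes $h(p)=h(\gamma)$.

*Restoring volume preservation.* Standardize the $k=d-n$ noise variables to $N_1,\dots,N_k$. Put $b=\lceil\sqrt k\,\rceil$ and $a=k-b$, and define

$$\xi=\frac1b\sum_{i\le a}\log T'(N_i),\qquad N_i\mapsto\begin{cases}T(N_i),&i\le a,\\e^{-\xi}N_i,&i>a.\end{cases}$$

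This is a triangular diffeomorphism with determinant 1. Undo the standardization, leave the informative variables unchanged, and compose with $g^*$ to obtain $g\in\mathcal G$.

Each of the first $a$ noise coordinates changes the loss by $F_m(p)-F_m(\gamma)\le-\delta_m+\epsilon/m^2$.

By Lemma 2, each of the last $b$ changes it by at most $\mathbb E[G(-\xi)-G(0)]$, where $G(t)=\mathbb E V_\gamma(e^tN)$. By (8) and (15), $V_\gamma$ differs from a constant by at most $C\langle x\rangle^6$, uniformly in $m$. Differentiating the Gaussian density in $t$ therefore gives $|G''(t)|\le Ce^{6|t|}$. The variable $\xi$ is centred, and by Hoeffding's lemma it is sub-Gaussian with variance parameter at most $4K^2a/(b^2m^2)\le4K^2/m^2$. By Taylor's formula, each of these coordinates costs at most $C_K/m^2$. In total,

$$\mathcal L_m(g)-\mathcal L_m(g^*)\le-a\Big(\delta_m-\frac\epsilon{m^2}\Big)+\frac{C_Kb}{m^2}.$$

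We have $a\sim d$, $b=o(d)$ and $\delta_m\asymp m^{-2}$. Letting $\epsilon\to0$ sufficiently slowly proves part 1 and makes these encoders near-optimal. By (19), they satisfy

$$\mathcal R(g)=a\,D(p)+\frac b2\log\mathbb Ee^{-2\xi}\le a\,D(p)+\frac{C_Kb}{m^2}.$$

When $m\to\infty$, this is at most $(3/4+o(1))\,d/m^2$.

*Lower bounds.* For any near-optimal sequence, part 1 and (3) show that the average of $m^2\Delta_m(p_{u,i})$ over $(u,i)$ tends to zero. By Markov's inequality, this quantity tends to zero uniformly outside a vanishing fraction of pairs. Apply Lemma 4 to the remaining pairs. Since $\rho_m$ has no atoms, weak convergence implies convergence in Kolmogorov distance. All terms on the right of (19) are nonnegative, so the lower bounds in parts 2 and 3 follow. Finally, $D(\rho_m)>0$ because $\rho_m$ has polynomial tails. ∎
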